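\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{\Large\bf The Exact ${\cal L}_2$-Gain Cost of Regulation in Switched LPV Systems and Its Application to Automatic Balancing of Magnetic Bearings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gain-scheduled controller for a rotating machine must keep an ${\cal L}_2$ gain small while canceling signals of unknown amplitude that are locked to a varying speed. This paper determines exactly what the second requirement costs. Consider any switched linear parameter-varying (LPV) plant with bounded matrices and no feedthrough from control to measurement. Prescribe any bounded, causally known steady state that is linear in the unknown amplitude. We prove that the optimal gain with exact regulation to this steady state is the larger of two numbers: the optimal gain without regulation, and an open-loop gain over the disturbances that leave the measurement at zero. The formula holds for linear and for nonlinear causal controllers, and needs no bound on parameter rates. The optimum is approached by a linear plug-in regulator that can be wrapped around an existing controller, including a hybrid one with state resets.

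Three consequences are derived. First, consider a smooth plant with one parameter, under rank conditions, for which regulation is the active constraint. The cost of parameter variation is then at most quadratic in the rate bound, and this order is sharp. Second, when the synchronous signal reaches a time-invariant plant through an unknown stable filter, the cost has a closed form that is the same for every positive rate bound. Third, for a standard active magnetic bearing model, exact automatic balancing leaves the optimal sensitivity gain unchanged on every bounded speed range, at arbitrary acceleration.
\end{abstract}

{\bf Keywords:} Switched LPV systems, output regulation, time-varying frequency, ${\cal L}_2$ gain, active magnetic bearings, automatic balancing.

\section{Introduction}

Gain scheduling with parameter-dependent Lyapunov functions reduces ${\cal L}_2$-gain synthesis to linear matrix inequalities (LMIs) \cite{WYPB}. Switching among regional controllers under hysteresis logic adds design freedom \cite{LuWu}, and resetting the controller state keeps the switching conditions convex \cite{YuanWu}. Wu \cite{Wu} recently combined hysteresis and resets, and applied the resulting hybrid controllers to an active magnetic bearing (AMB).

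That application has a second objective, automatic balancing. The position sensors carry a sinusoid of unknown amplitude and phase whose frequency is the rotor speed, and the controller should not react to it. In \cite{Wu} this is modeled by appending an undamped oscillator to the plant. The control input cannot reach the oscillator, so the augmented plant falls outside the stabilizability assumption of the synthesis theorem. The example therefore raises a question that the theorem does not answer. What is the best gain compatible with exact balancing when the speed varies and its future is unknown?

For time-invariant plants and constant frequencies, such questions are settled. Regulation requires an internal model \cite{FW}, and its effect on the optimal ${\cal H}_\infty$ norm is known exactly \cite{ANKP,SSS}. In AMB practice the internal model is a notch filter, whose stability is analyzed at constant speed \cite{Herzog,MB}.

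For varying frequencies, regulation is described by differential regulator equations \cite{IK}, and adaptive feedforward cancellation is equivalent to a time-varying internal model \cite{GB}. Designs with performance bounds rely on sufficient LMI conditions \cite{KS,BWS} or on frequency-domain constraints at frozen frequencies \cite{KE}. Zha and Zhang \cite{ZZ1} showed that some robust time-varying regulation problems admit no finite-dimensional linear internal model, and they have developed adaptive regulators \cite{ZZ2}. To our knowledge, the optimal gain under regulation has not been characterized in the gain-scheduled setting. One obstacle is that the Riccati theory of time-varying ${\cal H}_\infty$ control \cite{RNK} uses a backward equation, which requires the future of the parameter.

This paper proves the formula
\[
\gamma_r=\max\{\gamma_0,\gamma_b\}.
\]
Here $\gamma_r$ and $\gamma_0$ are the optimal gains with and without regulation to a prescribed bounded causal steady state. The number $\gamma_b$ is an open-loop gain whose definition involves no controller. Thus the two design tasks separate without loss. One may design a controller by any method, ignoring the synchronous signal, and add regulation afterwards. The formula does not compute $\gamma_0$, which remains the usual LPV problem.

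The proof treats the existing controller as a black box and uses only a forward Riccati equation. Its ingredients have precedents. The completion of squares is the cost-to-come method of ${\cal H}_\infty$ filtering and identification \cite{BB,DPB}. The splitting of the filter state into a nominal part and a parameter sensitivity is familiar from adaptive observers \cite{Zhang}. The new step is to adapt the amplitude estimate in the indefinite metric of this filter. That choice preserves the dissipation inequality of whichever controller is in the loop.

We write $|\cdot|$ for the norm of a vector, $\|\cdot\|_T$ for the norm of ${\cal L}_2[0,T]$, and $(a,b)$ for a stacked column. The adjoint of $M$ is $M^T$, ${\it He}\{M\}=M+M^T$, and $Q[\zeta]=\zeta^TQ\zeta$. Complex systems are regarded as real systems of twice the dimension. The letters $C$ and $\delta$ without subscripts denote positive constants that may change from line to line. They never depend on time or on the trajectory. An infimum over the empty set is $\infty$.

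Section 2 proves the formula and constructs the regulator. Section 3 evaluates the cost of speed variation. Section 4 treats rigid and flexible AMB models, and Section 5 concludes.

\section{LPV Regulation Approach}

Let ${\cal U}$ be a set of measured scheduling signals $\vartheta$. For a rotor, $\vartheta$ may consist of the speed $\rho$, the angle $\theta$ and the mode of a hysteresis logic. Consider the plant
\begin{equation}\label{plant}
\begin{aligned}
\dot x&=Ax+B_1w+B_2\tilde u+f_1,\qquad \tilde u=u-\Gamma c,\\
z&=C_1x+D_{11}w+D_{12}\tilde u,\\
y&=C_2x+D_{21}w+\Phi c+f_2 .
\end{aligned}
\end{equation}
The unknown constant $c$ lies in a separable Hilbert space ${\cal H}$, and we put $E=(\Gamma,\Phi)$. The auxiliary disturbance $f=(f_1,f_2)$ serves to express internal stability. There is one standing assumption.
\begin{description}
\item[(A1)] The plant matrices and $E$ are measurable in $t$ and bounded uniformly over $t\ge0$ and $\vartheta\in{\cal U}$. Their values at time $t$ are determined by $\vartheta$ on $[0,t]$.
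\end{description}

Regulation means driving $x$ and $\tilde u$ to zero. Automatic balancing is the case $\Gamma=0$, $\Phi=e^{i\theta}$. Cancellation of an input disturbance is the case $\Phi=0$. More generally, suppose that $c$ enters a plant with state $x_p$ through terms $P_xc$ in $\dot x_p$ and $P_yc$ in $y$. Let $(\Pi,\Gamma)$ be any desired bounded causal steady state, so that $\dot\Pi=A\Pi+B_2\Gamma+P_x$. Then $x=x_p-\Pi c$ and $\Phi=C_2\Pi+P_y$ give (\ref{plant}).

A {\it controller} is a causal map $u=Ky$ that depends causally on $\vartheta$, maps zero to zero, and is Lipschitz on ${\cal L}_2[0,T]$ for each $T$ and $\vartheta$. It may be nonlinear or infinite-dimensional. The closed loop is a Volterra equation and has a unique solution. Define the supply rate
\[
s_{\gamma,\beta}=\gamma^2|w|^2+\beta|f|^2-|z|^2-\beta^{-1}\big(|x|^2+|\tilde u|^2\big),
\]
which increases with $\gamma>0$ and $\beta>0$. Consider the inequality
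\begin{equation}\label{spec}
\int_0^Ts_{\gamma,\beta}\,dt\ \ge\ -\beta\big(|x(0)|^2+|c|^2\big)\qquad\text{for all }T>0,\ \vartheta\in{\cal U}.
\end{equation}
A controller {\it attains} the level $(\gamma,\beta)$ if (\ref{spec}) holds for every closed-loop trajectory with $c=0$. It {\it regulates} at that level if (\ref{spec}) holds for every $c$. Let $\gamma_0$ and $\gamma_r$ be the infima of $\gamma$ over all controllers and all finite $\beta$ in these two problems.

When $x(0)$, $f$ and $c$ vanish, (\ref{spec}) gives $\|z\|_T\le\gamma\|w\|_T$. For any $c$, it gives $x,\tilde u\in{\cal L}_2$ whenever $w,f\in{\cal L}_2$. A uniformly exponentially stabilizing linear controller with bounded matrices and gain below $\gamma$ attains $(\gamma,\beta)$ for some $\beta$, by the triangle inequality.

Call a trajectory of (\ref{plant}) {\it blind} if $u=0$ and $y=0$ along it. Let $\gamma_b$ be the infimum of those $\gamma$ for which some $\beta$ gives
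\begin{equation}\label{blind}
\int_0^Ts_{\gamma,\beta}\,dt\ \ge\ -\beta\big(|x(0)|^2+|x(T)|^2+|c|^2\big)
\end{equation}
for all blind trajectories, all $T>0$ and all $\vartheta\in{\cal U}$.

Given a controller $K_0$, the {\it plug-in regulator} is
\begin{equation}\label{plug}
\begin{aligned}
u&=K_0(y-\Phi\hat c)+\Gamma\hat c, &\qquad k_0&=(u,y)-E\hat c,\\
\dot{\hat c}&=\Lambda^{-1}Z^TQ\chi, & \chi&=(\xi,k_0),\\
\dot\xi&=F\xi+Lk_0-X\dot{\hat c}, & Z&=(X,E),\\
\dot X&=FX+LE, & \dot\Lambda&=-\eta\Lambda+Z^TQZ .
\end{aligned}
\end{equation}
The variables $\hat c,\xi,X$ start at zero, and $\Lambda(0)=\lambda I$. The bounded matrices $F,L,Q$ depend causally on $\vartheta$ and are constructed below.

\begin{thm}\label{main}
Under {\rm(A1)},
\[
\gamma_r=\max\{\gamma_0,\gamma_b\}.
\]
The same identity holds if $\gamma_0$ and $\gamma_r$ are both defined with linear controllers only.

More precisely, let $K_0$ attain $(\gamma_1,\beta_1)$ and let $\gamma>\max\{\gamma_1,\gamma_b\}$. Then (\ref{plug}), with $\eta=0$ and $\lambda$ large, regulates at a level $(\gamma,\beta')$. The data $F,L,Q,\lambda$ depend on $K_0$ only through $(\gamma_1,\beta_1)$.
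\end{thm}

\begin{proof}
Clearly $\gamma_r\ge\gamma_0$. Every controller maps zero to zero, so a blind trajectory is a closed-loop trajectory for every controller. Hence (\ref{spec}) implies (\ref{blind}), and $\gamma_r\ge\gamma_b$. It remains to prove the last assertion, since (\ref{plug}) is linear whenever $K_0$ is.

{\it Step 1: normal form.} Enlarge $\gamma_1<\gamma$ and $\beta_1$ so that (\ref{blind}) also holds at $(\gamma_1,\beta_1)$. Put
\[
\beta=\beta_1+1,\qquad s=s_{\gamma,\beta},\qquad k=(u,y)-Ec .
\]
In the variables $(x,w,f,k)$, the plant equations do not contain $c$. Since $|k|\le C(|x|+|w|+|f|+|\tilde u|)$,
\begin{equation}\label{margin}
s\ge s_{\gamma_1,\beta_1}+\delta\,|(x,w,f,k)|^2 .
\end{equation}
Call $k$ a {\it $K_0$-pair} if $k=(K_0y_0,y_0)$ for some $y_0$. Zero is such a pair. If $k$ is a $K_0$-pair, then $(x,w,f,k)$ is a closed-loop trajectory of $K_0$ with $c=0$. Therefore
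\begin{equation}\label{strict}
\beta|x(0)|^2+\int_0^Ts\,dt\ \ge\ \delta\big(|x(0)|^2+\|(x,w,f,k)\|_T^2\big).
\end{equation}

Eliminate $f_2$ by the measurement equation. With $\zeta=(x,k)$ and $d=(w,f_1)$, we can write
\[
s=Q_0[\zeta]+2\zeta^TN_0d+R[d]
\]
with bounded matrices $Q_0,N_0,R$. Apply (\ref{strict}) with $k=0$, $x(0)=0$ and $T=t+h$, taking $d$ constant on $[t,t+h]$ and zero before. Then $x=O(h)$. Dividing by $h$ and letting $h\to0$ gives $R(t)\ge\delta I$ at every Lebesgue point of $R$. Define
\begin{align*}
v&=R^{1/2}d+R^{-1/2}N_0^T\zeta, & Q&=Q_0-N_0R^{-1}N_0^T,\\
G&=[B_1\ \ I]R^{-1/2}, & [\hat A\ \ \hat B]&=[A\ \ B_2\ \ 0]-[B_1\ \ I]R^{-1}N_0^T .
\end{align*}
These matrices are bounded, and
\[
\dot x=\hat Ax+Gv+\hat Bk,\qquad s=|v|^2+Q[(x,k)],\qquad GG^T\ge\delta I .
\]
Trajectories correspond to free choices of $x(0)$, $v$ and $k$. Since $|v|\le C|(x,w,f,k)|$, we may add $\|v\|_T^2$ inside the bracket in (\ref{strict}).

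{\it Step 2: a stable forward filter.} Partition $Q$ according to $(x,k)$, and let
\begin{equation}\label{ric}
\dot S+{\it He}\{S\hat A\}+SGG^TS=Q_{11},\qquad S(0)=\beta I .
\end{equation}
Put $A_S=\hat A+GG^TS$. For $k=0$ we have $s=\frac{d}{dt}S[x]+|v-G^TSx|^2$. So on the interval where $S$ exists, every solution of $\dot x=A_Sx$, with $v=G^TSx$, satisfies
\begin{equation}\label{lower}
S(t)[x(t)]=\beta|x(0)|^2+\int_0^ts\,dt'\ \ge\ \delta\big(|x(0)|^2+\|x\|_t^2+\|v\|_t^2\big).
\end{equation}
The right side dominates $\delta|x(t)|^2$, because $\frac d{dt}|x|^2\le C(|x|^2+|v|^2)$. As $x(t)$ is arbitrary, $S\ge\delta I$. Taking traces in (\ref{ric}) now gives
\[
\tfrac d{dt}\,{\rm tr}\,S\le C+C\,{\rm tr}\,S-\delta({\rm tr}\,S)^2 .
\]
Thus $S$ exists for all time, and $\delta I\le S\le CI$.

For a solution of $\dot x=A_Sx$, put $n(t)=|x(0)|^2+\|x\|_t^2$. By (\ref{lower}) and boundedness of $A_S$, we have $\delta n\le\dot n=|x|^2\le Cn$. Hence
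\begin{equation}\label{back}
|x(\tau)|\le Ce^{-\delta(t-\tau)}|x(t)|\qquad(\tau\le t).
\end{equation}
Define
\[
F=\hat A-S^{-1}Q_{11},\qquad L=\hat B-S^{-1}Q_{12}.
\]
If $\dot p=Fp$, then (\ref{ric}) gives $\frac d{dt}(Sp)=-A_S^TSp$. This is the adjoint of the system in (\ref{back}), so $F$ is uniformly exponentially stable.

Let $\hat x$ be any solution of
\begin{equation}\label{filter}
\dot{\hat x}=F\hat x+Lk .
\end{equation}
Put $e=x-\hat x$ and $r=Q_{11}\hat x+Q_{12}k$. Then $\dot e=\hat Ae+Gv+S^{-1}r$, and so
\[
\tfrac d{dt}S[e]=Q_{11}[e]+2e^Tr-|G^TSe|^2+2e^TSGv .
\]
Since $Q[(x,k)]=Q[(\hat x,k)]+2e^Tr+Q_{11}[e]$, we obtain
\begin{equation}\label{id1}
s=Q[(\hat x,k)]+\tfrac d{dt}S[e]+|v-G^TSe|^2 .
\end{equation}
For given $k$ and $\hat x$ on an interval ending at $T$, define the {\it extremal trajectory} by $v=G^TSe$ and $e(T)=0$. It is found by solving $\dot e=A_Se+S^{-1}r$ backward.

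{\it Step 3: two positivity properties.} Let $k_0$ be a $K_0$-pair. Let $\hat x_0$ solve (\ref{filter}) with input $k_0$ and $\hat x_0(0)=0$, and put $\zeta_0=(\hat x_0,k_0)$. On the extremal trajectory, (\ref{id1}) shows that $\int_0^TQ[\zeta_0]\,dt$ equals the left side of (\ref{strict}). Stability of $F$ gives $\|\hat x_0\|_T\le C\|k_0\|_T$. Therefore
\begin{equation}\label{posA}
\int_0^TQ[\zeta_0]\,dt\ \ge\ \delta\|\zeta_0\|_T^2 .
\end{equation}

Next take $k=-Ec$ and $\hat x=-Xc$, so that $(\hat x,k)=-Zc$. The operator $Z$ is bounded because $F$ is stable. The extremal trajectory on $[t_0,T]$ is blind, and (\ref{back}) gives $|e|+|x|\le C|c|$ along it. By (\ref{id1}),
\[
\int_{t_0}^TQ[Zc]\,dt=\int_{t_0}^Ts\,dt+S(t_0)[e(t_0)]\ \ge\int_{t_0}^Ts\,dt .
\]
Combining this with (\ref{margin}) and (\ref{blind}) gives
\begin{equation}\label{posB}
\int_{t_0}^TZ^TQZ\,dt\ \ge\ \delta\int_{t_0}^TE^TE\,dt-CI
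\end{equation}
whenever (\ref{blind}) is valid on $[t_0,T]$. In particular this holds for $t_0=0$. So with $\eta=0$ we have $\Lambda\ge(\lambda-C)I$.

{\it Step 4: the closed loop.} For large $\lambda$, the equations for $(\hat c,\xi)$ in (\ref{plug}) have a causal Lipschitz right side. They therefore define a controller. Put $\tilde c=\hat c-c$. Then $k=k_0+E\tilde c$, and $k_0$ is a $K_0$-pair. Differentiation shows that $\hat x=\xi+X\tilde c$ solves (\ref{filter}), and $\hat x(0)=0$. Thus $(\hat x,k)=\chi+Z\tilde c$. The equations for $\hat c$ and $\Lambda$ give
\begin{equation}\label{id2}
\begin{aligned}
Q[(\hat x,k)]&=Q[\chi]+2\tilde c^{\,T}Z^TQ\chi+Q[Z\tilde c]\\
&=Q[\chi]+\tfrac d{dt}\Lambda[\tilde c]+\eta\Lambda[\tilde c].
\end{aligned}
\end{equation}

The difference $\xi-\hat x_0$ is the response of the stable system $F$ to $-X\dot{\hat c}$. Hence
\[
\|\chi-\zeta_0\|_T\le\varepsilon\|\chi\|_T,\qquad \varepsilon=C\sup_t\|\Lambda(t)^{-1}\| .
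\]
By (\ref{posA}),
\[
\int_0^TQ[\chi]\,dt\ \ge\ \big(\delta(1-\varepsilon)^2-C\varepsilon(2+\varepsilon)\big)\|\chi\|_T^2,
\]
which is nonnegative once $\lambda$ is large. Integrating (\ref{id1}) and (\ref{id2}) now yields
\[
\int_0^Ts\,dt\ \ge\ -\beta|x(0)|^2-\lambda|c|^2 .
\]
This implies (\ref{spec}) at the level $(\gamma,\max\{\beta,\lambda\})$.
\end{proof}

The regulator is reconstructed from Step 1 and the forward equation (\ref{ric}). It uses neither $\dot\rho$ nor the internal state of $K_0$. In particular, the switches and resets of a hybrid $K_0$ need no coordination with it. Identity (\ref{id2}) explains why no performance is lost. The whole effect of the amplitude error is stored in $\Lambda[\tilde c]$, and the blind inequality is exactly what keeps this storage positive.

We next show that the answer does not depend on how strongly regulation is defined. Say that a controller {\it regulates in mean square} if
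\[
T^{-1}\|(x,\tilde u)\|_T^2\to0
\]
for each $\vartheta$ and $c$, when $x(0)$, $w$ and $f$ vanish. No rate and no uniformity are required.

\begin{lem}\label{masq}
Suppose that a controller attains $(\gamma,\beta)$ and regulates in mean square. Then every blind trajectory on $[0,\infty)$ with bounded mean square satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^Ts_{\gamma,\beta}\,dt\ge0 .
\]
\end{lem}

\begin{proof}
Take the closed-loop trajectory with the same $\vartheta$ and $c$, and with $x(0)$, $w$, $f$ zero. Subtract the blind trajectory from it. This leaves $(u,y)$ unchanged and cancels $c$. The difference is therefore a closed-loop trajectory with $c=0$, and it satisfies (\ref{spec}). The first trajectory has zero mean square in all the variables of $s_{\gamma,\beta}$. Divide (\ref{spec}) by $T$ and apply the Cauchy--Schwarz inequality.
\end{proof}

The following additional assumptions are used only in Theorem \ref{expo}.
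\begin{description}
\item[(A2)] The set ${\cal U}$ is invariant under forward time shifts. The plant matrices and $E$ at time $t$ are fixed functions of $\vartheta(t)$.
\item[(A3)] The space ${\cal H}$ is finite-dimensional, and $\int_t^{t+\tau}E^TE\,dt'\ge\delta I$ for some $\tau$, all $t$ and all $\vartheta$.
\item[(A4)] For some $\tau$, every restriction $\vartheta|_{[0,T]}$ extends to a periodic member of ${\cal U}$ with a period in $[T+1,T+\tau]$.
\end{description}
For example, let $\vartheta=(\rho,\theta\bmod2\pi)$, where $\dot\theta=\rho$ ranges over a compact interval and $|\dot\rho|\le\nu$ with $\nu>0$. Then (A4) holds. To close a trajectory, move to a fixed nonzero speed, wait until the angle fits, and return to the initial speed.

\begin{thm}\label{expo}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[(a)] Under {\rm(A4)}, any controller that attains $(\gamma,\beta)$ and regulates in mean square has $\gamma\ge\gamma_r$.
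\item[(b)] Assume {\rm(A3)}. Let $K_0$ be a linear controller with finite-dimensional state $x_k$, bounded matrices, and linear state resets at times determined by $\vartheta$. Suppose that it stabilizes the plant uniformly exponentially and attains $(\gamma_1,\beta_1)$. Let $\gamma>\max\{\gamma_1,\gamma_b\}$, let $\eta>0$ be small, and put $\lambda=1/\eta$. Then (\ref{plug}) has bounded coefficients and regulates at a level $(\gamma,\beta')$. The closed loop in $(x,x_k,\xi,\hat c-c)$ is uniformly exponentially stable.
\end{itemize}
\end{thm}

\begin{proof}
(a) Take a blind trajectory on $[0,T]$ and extend $\vartheta$ with period $T'$ as in (A4). On $[T,T']$, let $w=0$ and let $x$ move affinely from $x(T)$ to $x(0)$. Define $f$ there so that (\ref{plant}) holds with $u=0$ and $y=0$. The supply integrated over $[T,T']$ is at most $C(|x(0)|^2+|x(T)|^2+|c|^2)$.

Repetition gives a periodic blind trajectory. By Lemma \ref{masq}, its supply integrated over a period is nonnegative. So (\ref{blind}) holds at $\gamma$ with a larger $\beta$, and $\gamma\ge\gamma_b$. Since also $\gamma\ge\gamma_0$, Theorem \ref{main} gives the claim.

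(b) By (A2), inequality (\ref{blind}) holds on every interval. Hence (\ref{posB}) and (A3) give
\[
J(t_0,t):=\int_{t_0}^tZ^TQZ\,dt'\ \ge\ \big(\delta(t-t_0)-C\big)I .
\]
Integration by parts shows that
\[
\Lambda(t)=e^{-\eta t}\big(\eta^{-1}I+J(0,t)\big)+\eta\int_0^te^{-\eta(t-t_0)}J(t_0,t)\,dt_0 .
\]
It follows that $(\delta/\eta-C)I\le\Lambda\le(C/\eta)I$. Step 4 above therefore applies for small $\eta$ and proves (\ref{spec}). Fix such an $\eta$. From now on, constants may depend on $\eta$ and $K_0$.

Let $w=0$ and $f=0$, and start from an arbitrary state $\Xi=(x,x_k,\xi,\tilde c)$ at time $t_0$. Let $k_f$ be the signal $(u,y)$ of the unforced loop of $K_0$ and the plant, started from $(0,x_k(t_0))$. Its ${\cal L}_2$ norm is at most $C|\Xi(t_0)|$. By linearity, $k_0-k_f$, extended by zero before $t_0$, is a $K_0$-pair. Let $\zeta_0$ be the corresponding signal in (\ref{posA}). In the norm of ${\cal L}_2[t_0,T]$,
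\[
\|\chi-\zeta_0\|\le\varepsilon\|\chi\|+C|\Xi(t_0)|,
\]
with $\varepsilon$ as in Step 4. Consequently
\[
\int_{t_0}^TQ[\chi]\,dt\ \ge\ \delta\|\chi\|^2-C|\Xi(t_0)|^2 .
\]
Integrate (\ref{id1}) and (\ref{id2}) from $t_0$, and use $s\le-\beta^{-1}|x|^2$. This bounds the ${\cal L}_2$ norms of $x$, $\chi$ and $\tilde c$ by $C|\Xi(t_0)|$. The pair $(x,x_k)$ obeys the stable loop of $K_0$, forced by $E\tilde c$. Hence
\[
\int_{t_0}^\infty|\Xi|^2\,dt\le C|\Xi(t_0)|^2 .
\]

We finish with Datko's argument \cite{Datko}. By Gronwall's inequality, $|\Xi|$ grows by at most a fixed factor in unit time. Together with the last bound, this makes the transition matrices uniformly bounded. Then $(t-t_0)|\Xi(t)|^2\le C|\Xi(t_0)|^2$. So the state halves in a fixed time, which is uniform exponential stability.
\end{proof}

The number $\gamma_b$ can be bounded by LMIs in the setting of \cite{Wu}. There, $\rho$ lies in a union of finitely many compact regions ${\cal P}_i$, and $\dot\rho$ lies in a polytope ${\cal V}$. The mode changes from $i$ to $j$ on a surface ${\cal S}_{ij}$, finitely often on bounded intervals.

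Suppose that $E=(\Gamma_i(\rho),\Phi_i(\rho))U(t)$ in mode $i$. Here $U$ is an orthogonal matrix with $\dot U=\Omega(\rho)U$, and all data are continuous in $\rho$. Omitting the mode index, put
\[
{\cal A}=\begin{bmatrix}A&-B_2\Gamma\\0&\Omega\end{bmatrix},\quad
{\cal B}=\begin{bmatrix}B_1\\0\end{bmatrix},\quad
{\cal C}_1=[C_1\ \ {-D_{12}\Gamma}],\quad
{\cal C}_2=[C_2\ \ \Phi].
\]

\begin{prop}\label{lmi}
Suppose there are $C^1$ symmetric matrix functions $W_i(\rho)$, not necessarily definite, with $W_j\le W_i$ on ${\cal S}_{ij}$ and the following property. For every $\rho\in{\cal P}_i$ and every vertex $\nu$ of ${\cal V}$, the matrix
\[
\begin{bmatrix}{\it He}\{W_i{\cal A}\}+\sum_l\nu_l\frac{\partial W_i}{\partial\rho_l}+{\cal C}_1^T{\cal C}_1&W_i{\cal B}+{\cal C}_1^TD_{11}\\[2pt]
{\cal B}^TW_i+D_{11}^T{\cal C}_1&D_{11}^TD_{11}-\gamma^2I\end{bmatrix}
\]
is negative definite on the kernel of $[{\cal C}_2\ \ D_{21}]$. Then $\gamma_b\le\gamma$.
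\end{prop}

\begin{proof}
Put $\psi=(x,Uc)$. By compactness, the displayed quadratic form in $(\psi,w)$ is at most $-\delta|(\psi,w)|^2+C|{\cal C}_2\psi+D_{21}w|^2$. On a blind trajectory, ${\cal C}_2\psi+D_{21}w=-f_2$. Young's inequality for the term in $f_1$ then gives $\frac d{dt}W_i[\psi]\le s_{\gamma,\beta}$ for large $\beta$. Switches do not increase $W_i[\psi]$, and $|Uc|=|c|$. Integration gives (\ref{blind}).
\end{proof}

Thus the synthesis LMIs of \cite{Wu} may be solved for the plant without the oscillator. Regulation adds one analysis condition, which is not coupled to the synthesis variables. Unlike Theorem \ref{main}, this LMI test is claimed only to be sufficient.

\section{The Cost of Speed Variation}

In this section, $\rho$ is a scalar in a compact interval ${\cal P}$ with nonempty interior. All trajectories with $|\dot\rho|\le\nu$ are admissible, and we write $\gamma_0(\nu)$, $\gamma_b(\nu)$ and $\gamma_r(\nu)$.

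\subsection{Known Disturbance Path}

Suppose that ${\cal H}$ is finite-dimensional, and that the plant matrices and $E$ are $C^1$ functions of $\rho$ alone. This covers isotropic rotors, with gyroscopic terms, whose synchronous signal is proportional to $e^{i\theta}$. Indeed, multiplying all signals by $e^{-i\theta}$ preserves norms, removes this factor and replaces $A$ by $A-i\rho I$. Put
\[
M=\begin{bmatrix}A&B_1\\C_2&D_{21}\end{bmatrix},\qquad
N=\begin{bmatrix}A&-B_2\Gamma\\C_2&\Phi\end{bmatrix}.
\]
Let $g_*$ be the supremum of $|z|/|w|$ over $\rho\in{\cal P}$ and all nonzero constant blind trajectories with $f=0$. It is the largest frozen value of the blind gain at the synchronous frequency.

\begin{thm}\label{slow}
Suppose that $M$ has full row rank and $N$ has full column rank on ${\cal P}$. Suppose also that $\gamma_0(\nu_0)<g_*$ for some $\nu_0>0$. Then, for all small $\nu$,
\[
g_*\le\gamma_r(\nu)\le g_*+C\nu^2 .
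\]
The exponent $2$ cannot be increased in general.
\end{thm}

\begin{proof}
The rank condition on $N$ gives $|x|+|c|\le C|w|$ on constant blind trajectories with $f=0$. In particular $g_*$ is finite. Using these trajectories in (\ref{blind}) with $T\to\infty$ gives $\gamma_b\ge g_*$.

For the upper bound, let $\nu\le\nu_0$. Choose $\gamma_1<g_*$ and $\beta_1$ such that some controller attains $(\gamma_1,\beta_1)$ at the rate bound $\nu_0$. For $\gamma\in[g_*,g_*+1]$, define
\[
j(x,w,c)=\gamma^2|w|^2-|C_1x+D_{11}w-D_{12}\Gamma c|^2 .
\]
Blind trajectories with $c=0$ are closed-loop trajectories of that controller. They therefore satisfy
\begin{equation}\label{hom}
\int_0^Tj(x,w,0)\,dt\ \ge\ \beta_1^{-1}\|x\|_T^2+\delta\|w\|_T^2-\beta_1\|f\|_T^2-\beta_1|x(0)|^2 .
\end{equation}
Constant trajectories show that $j(\cdot,\cdot,0)$ is positive definite on $\ker M$.

Since $M$ is onto, $j$ has a unique minimizer $(x_*,w_*)$ subject to $M(x,w)=(B_2\Gamma c,-\Phi c)$, with a unique multiplier $p=(p_1,p_2)$. These vectors are linear in $c$ and $C^1$ in $\rho$. They and their $\rho$-derivatives, denoted by primes, are bounded by $C|c|$ uniformly in $\gamma$. For $\Delta x=x-x_*$ and $\Delta w=w-w_*$,
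\begin{equation}\label{expand}
j(x,w,c)=j(x_*,w_*,c)+2p^TM(\Delta x,\Delta w)+j(\Delta x,\Delta w,0).
\end{equation}
We estimate the three terms along a blind trajectory.

The first is at least $(\gamma^2-g_*^2)|w_*|^2\ge\delta(\gamma-g_*)|c|^2$.

For the second, $M(\Delta x,\Delta w)=(\dot x,0)-f$, and
\[
\int_0^Tp_1^T\dot x\,dt=\int_{\rho(0)}^{\rho(T)}p_1^Tx_*'\,d\rho+\big[p_1^T\Delta x\big]_0^T-\int_0^T\dot\rho\,(p_1')^T\Delta x\,dt .
\]
The first integral on the right is bounded by $C|c|^2$ independently of $T$. This is why no term of order $\nu$ appears. Put $b_T=|x(0)|^2+|x(T)|^2+|c|^2$. By Young's inequality, the integral of the second term of (\ref{expand}) is at least
\[
-Cb_T-\frac{\|\Delta x\|_T^2}{2\beta_1}-\frac\beta2\|f\|_T^2-C(\nu^2+\beta^{-1})T|c|^2 .
\]

For the third, $(\Delta x,\Delta w)$ is a blind trajectory with $c=0$ and with $f_1$ replaced by $f_1-x_*'\dot\rho$. By (\ref{hom}), its integral is at least
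\[
\beta_1^{-1}\|\Delta x\|_T^2-2\beta_1\|f\|_T^2-C\nu^2T|c|^2-Cb_T .
\]

Finally, $|x|^2+|\tilde u|^2\le2|\Delta x|^2+C|c|^2$. For $\beta\ge4\beta_1$, these estimates add up to
\[
\int_0^Ts_{\gamma,\beta}\,dt\ \ge\ \big(\delta(\gamma-g_*)-C\nu^2-C\beta^{-1}\big)T|c|^2-Cb_T ,
\]
with constants independent of $\gamma$, $\beta$ and $\nu$. Taking $\beta$ large gives $\gamma_b(\nu)\le g_*+C\nu^2$ for small $\nu$. Since $\gamma_0(\nu)<g_*$, Theorem \ref{main} gives the upper bound.

For sharpness, take ${\cal P}=[0,2]$ and the complex scalar plant
\[
\dot x=-x+\tilde u+f_1,\qquad z=\tilde u,\qquad y=x+w+f_2,\qquad \Gamma=e^{i\rho},\qquad\Phi=0 .
\]
The hypotheses hold, with $\gamma_0=0$ and $g_*=1$. Take $\rho=1+\sin\nu t$, $c=1$ and $f=0$. The periodic blind trajectory has $\dot x+x=-e^{i\rho}$, $w=-x$ and $|z|=1$. Writing $\langle\cdot\rangle$ for the mean over a period, we get
\[
\langle|x|^2\rangle+\langle|\dot x|^2\rangle=1,\qquad
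\langle|\dot x|^2\rangle+\langle|\ddot x|^2\rangle=\nu^2/2,\qquad
\langle|\ddot x|^2\rangle=O(\nu^4).
\]
Hence $\gamma_r(\nu)\ge\langle|x|^2\rangle^{-1/2}=1+\nu^2/4+O(\nu^4)$.
\end{proof}

\subsection{Unknown Disturbance Path}

Now let the plant be complex and time-invariant, and let the synchronous signal pass through an unknown stable filter:
\[
b(t)=\int_0^th(\tau)e^{i\theta(t-\tau)}\,d\tau,\qquad c=h,\qquad |c|^2=\int_0^\infty(1+\tau)^2|h(\tau)|^2\,d\tau .
\]
The Cauchy--Schwarz inequality gives $|b(t)|\le|c|$, so (A1) holds. At constant speed, the filter changes only the amplitude and phase of the steady-state sinusoid. Arbitrarily slow speed variation brings every frequency into play. Let $P_{11}(i\omega)=C_1(i\omega I-A)^{-1}B_1+D_{11}$.

\begin{thm}\label{path}
Let $\nu>0$.
\begin{itemize}
\item[(a)] Suppose that $b$ is added to all measurements, so $\Phi c=b$ and $\Gamma=0$. If $A$ has no imaginary eigenvalue, then
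\[
\gamma_r(\nu)=\max\Big\{\gamma_0(\nu),\ \sup_{\omega\in{\bf R}}\|P_{11}(i\omega)\|\Big\}.
\]
If $A$ has an imaginary eigenvalue, even one outside the speed range, then $\gamma_r(\nu)=\infty$.
\item[(b)] Suppose that $b$ enters at the control input, so $\Gamma c=b$ and $\Phi=0$. Then $\gamma_r(\nu)=\infty$.
\end{itemize}
The lower bounds also apply to controllers that attain a level and regulate only in mean square.
\end{thm}

\begin{proof}
Fix $\omega\in{\bf R}$ and a vector $b_0$. Choose $\rho_0\ne\omega$ in the interior of ${\cal P}$, and put $\omega_0=|\omega-\rho_0|$. For small $a>0$, the angle $\theta=\rho_0t+a\sin\omega_0t$ is admissible. In terms of Bessel functions,
\[
e^{i\theta}=\sum_{m}J_m(a)e^{i(\rho_0+m\omega_0)t}.
\]
The coefficient $\alpha$ at the frequency $\omega$ is $\pm J_1(a)\ne0$. Take $h(\tau)=\alpha^{-1}\varepsilon e^{(i\omega-\varepsilon)\tau}b_0$. Then the mean square of $b(t)-b_0e^{i\omega t}$ tends to zero as $\varepsilon\to0$.

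(a) Let $i\omega x_0=Ax_0+B_1w_0$ and $b_0=-C_2x_0-D_{21}w_0$. The signals
\[
(x,w)=(x_0,w_0)e^{i\omega t},\qquad f_1=0,\qquad f_2=b_0e^{i\omega t}-b
\]
form a bounded blind trajectory. As $\varepsilon\to0$, its mean supply tends to
\[
\gamma^2|w_0|^2-|C_1x_0+D_{11}w_0|^2-\beta^{-1}|x_0|^2 .
\]
This can be made negative if $\gamma<\|P_{11}(i\omega)\|$. It can also be made negative, with $w_0=0$, if $i\omega$ is an eigenvalue of $A$. A negative mean supply contradicts both (\ref{blind}) and the conclusion of Lemma \ref{masq}. This proves the lower bounds.

Conversely, suppose that $A$ has no imaginary eigenvalue, and take a blind trajectory on $[0,T]$. Extend $x$ affinely to zero over the two adjacent unit intervals. Put $w=0$ there and define $f_1$ by the state equation. This adds at most $C(|x(0)|^2+|x(T)|^2)$ to $\|f_1\|^2$. On the whole line, Parseval's identity gives
\[
\|z\|\le\sup_\omega\|P_{11}(i\omega)\|\,\|w\|+C\|f_1\|,\qquad \|x\|\le C(\|w\|+\|f_1\|).
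\]
Hence $\gamma_b\le\sup_\omega\|P_{11}(i\omega)\|$, and Theorem \ref{main} applies.

(b) Let $|b_0|=1$ and $x_0=-(i\omega I-A)^{-1}B_2b_0$. The signals
\[
x=x_0e^{i\omega t},\qquad w=0,\qquad f_1=B_2(b-b_0e^{i\omega t}),\qquad f_2=-C_2x
\]
form a bounded blind trajectory with $\tilde u=-b$. As $\varepsilon\to0$, its mean supply tends to a limit that is at most $\beta|C_2x_0|^2-\beta^{-1}$. For any $\gamma$ and $\beta$, this is negative when $\omega$ is large.
\end{proof}

Part (b) differs from the obstruction in \cite{ZZ1}, which concerns the dimension of a linear internal model. Here the filter ranges over an infinite-dimensional class, and the obstruction applies to nonlinear and infinite-dimensional controllers of finite gain as well.

\section{AMB Control Case Study}

\subsection{Rotor Dynamics Modeling}

Write the tilt displacement $q$, the differential flux $\phi$ and the voltage $u$ as complex numbers. The six-state rotor model of \cite{MB,Wu} becomes
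\begin{equation}\label{amb}
\ddot q=i\kappa\rho\,\dot q-a_1q+a_2\phi,\qquad \dot\phi=a_3q-a_4\phi+u/N .
\end{equation}
In the notation of \cite{Wu}, $N$ is the number of coil turns, and
\[
\kappa=J_a/J_r,\quad a_1=4c_2/m,\quad a_2=2c_1/m,\quad a_3=2d_2/N,\quad a_4=d_1/N .
\]
These constants are positive. The formulas given there for $c_1,c_2,d_1,d_2$ yield
\[
\mu:=\frac{a_2a_3}{a_4}-a_1=\frac{8k\Phi_0^2}{m}\Big(\frac1{G_0}+\frac1{\pi h}\Big)>0 ,
\]
where $k,\Phi_0,G_0,h$ are the positive bearing constants of \cite{Wu}. This expresses the static instability of the bearing.

Flexible rotors are named in \cite{Wu} as a next step. We also treat the real model
\begin{equation}\label{flex}
M_r\ddot q+(D_r+\rho G_r)\dot q+K_rq=B_ru ,
\end{equation}
with any finite number of modes. Here $M_r,D_r>0$, the matrix $G_r$ is skew-symmetric, and $K_r$ is symmetric and invertible. The matrix $K_r$ may be indefinite, which allows negative magnetic stiffness.

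In both models, the state may be augmented by stable time-invariant output weights driven by the rotor state and $u$. As in \cite{Wu}, unbalance is modeled as a sensor signal, so $\Gamma=0$. The operator $\Phi$ may be any one allowed by (A1), for instance a sum of runout harmonics. We take $w$ to be sensor noise, so that $B_1=0$.

\subsection{Balancing Controller Design}

\begin{thm}\label{free}
Consider (\ref{amb}) or (\ref{flex}) with $\Gamma=0$ and $B_1=0$. Let the admissible speeds be any class of measurable functions with $|\rho|\le\bar\rho$. Then $\gamma_b\le\sup\|D_{11}\|$. Consequently, $\gamma_r=\gamma_0$ in each of the following cases:
\begin{itemize}
\item[(i)] $D_{11}=0$, as for weighted displacement and control effort;
\item[(ii)] $z=C_2x+w$ and $D_{21}=I$, so that the gain is that of the output sensitivity.
\end{itemize}
In both cases, if $K_0$ attains $(\gamma_1,\beta_1)$, then (\ref{plug}) can be chosen to regulate with any gain $\gamma>\gamma_1$.
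\end{thm}

\begin{proof}
We first find a constant quadratic form $V$, not necessarily definite, with $\dot V\le-\delta|x|^2$ along all free motions.

For (\ref{amb}), put $p=\dot q$ and $r=a_3q-a_4\phi$. With $u=0$,
\[
\dot p=i\kappa\rho p+\mu q-\frac{a_2}{a_4}r,\qquad \dot r=a_3p-a_4r .
\]
The form $V_1=|p|^2-\mu|q|^2+\frac{a_2}{a_3a_4}|r|^2$ satisfies $\dot V_1=-\frac{2a_2}{a_3}|r|^2$ at every speed. Let
\[
V=\ell V_1-{\rm Re}(\bar rp)-\varepsilon\,{\rm Re}(\bar qp).
\]
Then
\[
\dot V\le-\frac{2\ell a_2}{a_3}|r|^2-a_3|p|^2-\varepsilon\mu|q|^2+\varepsilon\kappa\bar\rho\,|p||q|+C|r|\big(|p|+|q|+|r|\big),
\]
where $C$ does not depend on $\ell$. Choose $\varepsilon>0$ with $\varepsilon\kappa^2\bar\rho^2<4a_3\mu$, so that the terms in $(p,q)$ are negative definite. Then choose $\ell$ large.

For (\ref{flex}), take $V=\ell\big(M_r[\dot q]+K_r[q]\big)+2q^TK_r^{-1}M_r\dot q$. Its derivative is
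\[
-2\ell D_r[\dot q]+2\dot q^TK_r^{-1}M_r\dot q-2q^TK_r^{-1}(D_r+\rho G_r)\dot q-2|q|^2 ,
\]
which is uniformly negative definite for large $\ell$. If output weights are present, add their Lyapunov function to a large multiple of $V$.

On a blind trajectory, $\dot x=Ax+f_1$. Integrating $\dot V$ gives
\[
\|x\|_T^2\le C\big(\|f_1\|_T^2+|x(0)|^2+|x(T)|^2\big).
\]
Since $z=C_1x+D_{11}w$, inequality (\ref{blind}) holds for every $\gamma>\sup\|D_{11}\|$ when $\beta$ is large.

In case (i), this gives $\gamma_b=0$. In case (ii), it gives $\gamma_b\le1$, and it remains to check that $\gamma_0\ge1$. Let $x(0)$, $f$ and $c$ vanish, so that $y=z$. The Lipschitz property of a given controller implies $\|z-w\|_T\le CT\|z\|_T$ for small $T$. Its gain is therefore at least $1$. Theorem \ref{main} completes the proof.
\end{proof}

No acceleration bound is needed, and the speed may pass through standstill or reverse. For $\Phi=e^{i\theta}$, assumption (A3) is automatic. Theorem \ref{expo}(b) then applies to any hybrid controller obtained from the synthesis of \cite{Wu} for the rotor without the oscillator. The voltage and the displacement converge to zero exponentially, and the gain bound increases by an arbitrarily small amount.

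The conclusion also survives model error. Suppose that unmodeled dynamics give $w=\Delta z$, with $\|w\|_T\le\epsilon\|z\|_T$ for all $T$ and $\epsilon\gamma<1$. Then (\ref{spec}) still gives $x,u\in{\cal L}_2$ for every unbalance. Taking for $z$ a weighted control signal, we see from case (i) that exact balancing does not reduce the optimal small-gain margin against additive flexible dynamics.

\section{Concluding Remarks}

For a prescribed bounded causal steady state, gain-scheduled ${\cal L}_2$ design and exact regulation separate without loss. The only price of regulation is the open-loop gain $\gamma_b$, and a linear plug-in regulator approaches the optimum. Under the conditions of Theorem \ref{slow}, speed variation changes this price only at second order. With an unknown path, any positive rate bound makes all frequencies relevant. For the AMB models considered here, with sensor noise as the disturbance, automatic balancing costs nothing.

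The results have limits. The optimal gains are infima, and the construction uses slower adaptation as they are approached. The regulator integrates a Riccati equation on line, so its coefficients depend on the history of the parameter. For a general error output, we do not decide whether a suitable causal steady state exists. Natural next questions are the best convergence rate at a given gain, and whether the separation persists when several gain bounds must hold at once.

\end{document}
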